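\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Globally Injective Convolutional Networks at Every Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convolutional network applies the same weights to images of every size, so one would like it to be injective at all sizes at once. We determine how many channels this takes. Globally injective convolutional ReLU networks uniformly approximate every continuous translation-equivariant map from bounded $n$-channel images on $\Z^d$ to $m$-channel images if and only if $m\ge 2n+1$. The approximating networks use kernels of side three and have an exact left inverse that is again a convolutional ReLU network. Their bi-Lipschitz constants do not depend on the image size. With one more channel, $n+1$ additive coupling layers suffice. We also show that the two tools of the fully connected theory break down under weight sharing: injectivity of a single convolutional ReLU layer is undecidable, and random projections need not preserve injectivity. We replace them by a general position theorem in which finitely many random weights rule out all collisions between images of unbounded size.
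\end{abstract}

\section{Introduction}

Inference with a generative network, or with a network that stands in for the forward operator of an inverse problem, presupposes that the output determines the input. Puthawala, Kothari, Lassas, Dokmani\'c and de Hoop \cite{PKLDH} showed that for fully connected ReLU networks this requirement costs no expressivity once the dimension doubles. Every continuous map $\R^n\to\R^m$ with $m\ge 2n+1$ can be approximated on compact sets by injective networks.

The networks used in imaging, however, are convolutional. For them, \cite[Theorem 4]{PKLDH} gives a sufficient condition for one layer to be injective. Imposing it throughout a network at least doubles the number of channels in each layer, and it does not say which maps can be approximated. We ask whether the end-to-end doubling theorem survives weight sharing. The difficulty is that a convolutional network has finitely many weights, while the dimension of its input is unbounded. The usual count of parameters against collisions therefore points the wrong way.

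\subsection{Our Results}

\paragraph{Layerwise results.} No algorithm decides whether a given two-dimensional convolutional ReLU layer is injective (Theorem~\ref{thm:undec}). The random projection principle of \cite[Corollary 2]{PKLDH} also fails: there are injective networks from one channel to $D$ channels whose range no linear convolution can compress below $D-1$ channels (Proposition~\ref{prop:fail}). On the other hand, a random convolution of sufficiently nonlinear features, with only $2n+1$ output channels, is almost surely injective at every size. This remains true when it is added to any given convolutional network, and each input pixel is determined by an output window of explicit radius (Theorem~\ref{thm:generic}).

\paragraph{Multilayer results.} Our main result, Theorem~\ref{thm:main}, says that injective convolutional ReLU networks are universal exactly when $m\ge 2n+1$. The threshold depends neither on the receptive field of the target nor on the spatial dimension $d$. The approximating network pads its input with zero channels and then applies layers that have one ReLU channel each and are invertible in closed form. It is thus injective on all inputs, and is stably inverted by a network of the same size. For $m\ge 2n+2$ we bound the number of coupling layers independently of the target and of the accuracy.

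\subsection{Why Every Resolution?}

Convolutional networks are commonly trained on crops and then run on larger images. We model this by letting them act on images indexed by all of $\Z^d$. A finite image with circular padding is a periodic image on $\Z^d$, so one statement covers every size.

The fully connected theorem does not give such a statement. Applied at one size, it yields a network that is not convolutional and is undefined at other sizes. Applied to patches of radius $R$, it asks for $2n(2R+1)^d+1$ channels. Appending a copy of the input to the output is not an option when all $m$ output channels are prescribed. Our setting includes generators that upsample by a factor $s$: after grouping output pixels into blocks, the condition reads $ms^d\ge 2n+1$.

\subsection{Related Work}

The closest work is \cite{PKLDH}, whose Theorem 5 adapts the generic projection proof of Whitney's embedding theorem. Injective flows, which alternate expansive and bijective layers, were proposed in \cite{BC,Trumpets}, and their universality without weight sharing was studied in \cite{PLDH}. Related results on coupling flows and on narrow networks are in \cite{Teshima,Hwang}. Universality of convolutional networks, without injectivity, is treated in \cite{Yarotsky,LSL}. For a fully connected ReLU layer, deciding injectivity is coNP-complete \cite{FGS}, and the threshold for Gaussian weights was predicted in \cite{MBBDN} and characterized in \cite{Xie}. Theorem~\ref{thm:undec} is in the spirit of Kari's theorem on reversibility of cellular automata \cite{Kari}.

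Equivariant embeddings into $([0,1]^m)^{\Z^d}$ are a central subject of mean dimension theory. The sharp theorems of \cite{GT,GQT,Naryshkin} concern free actions and so exclude periodic images. The theorem of \cite{GLM} allows periodic points in finite-dimensional spaces, which covers one image size at a time. Meyerovitch \cite{Meyerovitch} introduced a dimension that accounts for periodic points and equals $n$ for $n$-channel images. He obtained embeddings modulo null sets when it is below $m/2$, and Shi \cite{Shi} obtained true embeddings for actions of $\Z$. For $d=1$ and merely continuous maps, the number $2n+1$ thus belongs to that theory. A continuous embedding, however, may depend on infinitely many pixels and need not have a Lipschitz inverse, and a network that approximates it need not be injective. We obtain finite networks with exact, local and stable inverses, in every dimension $d$.

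Our proofs borrow several known devices. These are perturbation by polynomials \cite{SYC}, Nash's use of small, rapidly turning circles \cite{Nash}, contraction of an embedding to its differential, and approximation through Lie brackets of vector fields, used for deep networks in \cite{CLT}. Our layers are a convolutional form of planar flows \cite{RM} and additive couplings \cite{NICE}.

\subsection{Notation}

We write $|\cdot|$ for the maximum norm of a vector and for the cardinality of a set, and $B_r=\{j\in\Z^d:|j|\le r\}$. An \emph{image} with $n$ channels is an element $x\in(\R^n)^{\Z^d}$, with entries $x_j^\alpha$. Its shifts are $(\sigma_jx)_i=x_{i+j}$. We let $\norm{x}_p$ be the $\ell^p$ norm of all the entries, and set
\[
\norm{x}=\sup_j|x_j|,\qquad \norm{x}_*=\sup_j 2^{-|j|}|x_j| .
\]
Fix $M>0$ and let $Q=([-M,M]^n)^{\Z^d}$. Continuity of maps on $Q$ refers to the product topology, in which $Q$ is compact. On bounded sets this is the topology of $\norm{\cdot}_*$.

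A map is \emph{equivariant} if it commutes with shifts. It is \emph{local}, with radius $R$ and \emph{rule} $f$, if $F(x)_j=f(P_jx)$, where $P_jx=(x_{j+k})_{k\in B_R}$ is the \emph{patch} at $j$. A convolutional ReLU network is a local map whose rule is a ReLU network. By the Stone--Weierstrass theorem, every continuous equivariant map on $Q$ is a uniform limit of local maps with polynomial rules. We also use the fact that ReLU networks with one hidden layer are dense in the continuous functions on any compact subset of a Euclidean space \cite[Theorem 3.1]{Pinkus}.

\section{Layerwise Injectivity of Convolutional Networks}
\label{sec:layer}

\subsection{Deciding Injectivity}

The criterion of \cite[Theorem 4]{PKLDH} is sufficient for injectivity of a convolutional layer. It cannot be completed to a test that is both necessary and sufficient.

\begin{theorem}[Undecidability]\label{thm:undec}
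Let $d=2$, and let $W$ be a multichannel convolution with $3\times3$ kernels and entries in $\{-1,0,1\}$. It is undecidable whether $x\mapsto\relu(Wx)$ is injective on all images. It is also undecidable whether it is injective on $k\times k$ images with circular padding for every $k$.
\end{theorem}

\subsection{Elementary Layers}

We therefore work with layers that are invertible by construction. Let $e_\alpha$ denote the coordinate vectors.

\begin{definition}[Elementary Layer]
An \emph{elementary layer} of radius $R$ on $m$ channels is a map
\begin{equation}\label{eq:layer}
E(z)_j=z_j+c\,\relu\Big(\sum_{k\in B_R}\langle w_k,z_{j+k}\rangle+b\Big)e_\alpha ,
\end{equation}
where $b,c\in\R$ and $w_k\in\R^m$ satisfy $w_k^\alpha=0$ for $k\ne0$, and $1+cw_0^\alpha>0$.
\end{definition}

Thus the layer changes one channel, and reads that channel only at the center pixel. Since $z=\relu(z)-\relu(-z)$, it is an injective ReLU layer with $2m+1$ channels, of the kind constructed in \cite[Section 2.2]{PKLDH}, followed by a pixelwise linear map back to $m$ channels.

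\begin{lemma}[Exact Inverse]\label{lem:inverse}
The layer \eqref{eq:layer} is a bijection. Its inverse is the elementary layer in which $c$ is replaced by $-c/(1+cw_0^\alpha)$. For $1\le p\le\infty$, its Lipschitz constant in $\norm{\cdot}_p$ is at most $1+|c|\sum_{k,\beta}|w_k^\beta|$. These statements hold on $\Z^d$ and on finite images of any size with zero or circular padding.
\end{lemma}

\begin{definition}[Convolutional Flow]
For $m\ge n$, let $\iota$ append $m-n$ zero channels to an image. A \emph{convolutional flow} is a network $N=E_k\circ\dots\circ E_1\circ\iota$ with elementary layers $E_i$. An \emph{additive coupling} adds to the channels in a set $J$ the output of a convolutional ReLU network that has one hidden layer and reads only channels outside $J$.
\end{definition}

An additive coupling is a composition of commuting elementary layers. By Lemma~\ref{lem:inverse}, a convolutional flow is injective on all images and has a convolutional ReLU network as a left inverse. It also satisfies
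\begin{equation}\label{eq:bilip}
C^{-1}\norm{x-y}_p\le\norm{N(x)-N(y)}_p\le C\norm{x-y}_p
\end{equation}
with one constant $C$ for all $p$, all image sizes and both kinds of padding.

\subsection{Random Convolutions}

An injective fully connected network on $\R^n$ stays injective after a random projection to $\R^{2n+1}$ \cite[Corollary 2]{PKLDH}. The corresponding statement about channels is false.

\begin{proposition}[Failure of Linear Compression]\label{prop:fail}
For every $D\ge3$ there is an injective convolutional ReLU network $N$ from one channel to $D$ channels such that $A\circ N$ is not injective for any linear convolution $A$ with fewer than $D-1$ output channels.
\end{proposition}

The remedy is to convolve features that satisfy no short linear relations.

\begin{definition}[Regular Features]
A map $\Phi:\R^q\to\R^H$ is \emph{$K$-regular} if any $K$ or fewer distinct points have linearly independent images.
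\end{definition}

The monomials of degree less than $K$ are an example, by Lagrange interpolation. We measure the number of unknowns in a pair of images as follows.

\begin{definition}[Load]
For images $x,y$ let $\kappa_i$ be the number of distinct nonzero reals among the entries of $x_i$ and $y_i$. The pair has \emph{load at most $\theta$ at scale $s$} if $\sum_{i\in j+B_s}\kappa_i\le\theta|B_s|$ for every $j$.
\end{definition}

Every pair of $n$-channel images has load at most $2n$ at scale $0$.

\begin{theorem}[General Position with Shared Weights]\label{thm:generic}
Let $0<\theta<m$, and let $R,s\ge0$ and $r\ge R+s$ be integers. Choose an integer $L\ge1$ with $(m/\theta)^L>(4rL+1)^d$, and put
\[
T=2rL,\qquad K=2|B_T|,\qquad q=n|B_R| .
\]
Let $f:\R^q\to\R^m$ and $\Phi:\R^q\to\R^H$ be locally Lipschitz, with $\Phi$ being $K$-regular. For a kernel $A=(A_k)_{k\in B_r}$, $A_k\in\R^{m\times H}$, define
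\begin{equation}\label{eq:GA}
G_A(x)_j=f(P_jx)+\sum_{k\in B_r}A_k\Phi(P_{j+k}x).
\end{equation}
Then Lebesgue almost every $A$ has the following property. For every pair $x,y$ with load at most $\theta$ at scale $s$, and every $j\in\Z^d$,
\[
G_A(x)=G_A(y)\text{ on }j+B_T\quad\Longrightarrow\quad x_j=y_j .
\]
\end{theorem}

For $\theta=2n$, $m\ge2n+1$ and $r\ge1$ one can take $T=O(rnd\log(2rnd))$.

To prove the theorem we first find a window in which a collision imposes more equations than it has unknowns. These equations need not be independent, since the same patch may occur many times. But repeated patches also repeat the unknowns. We charge each equation to its least frequent patch, and show that above some frequency threshold the independent equations still outnumber the distinct unknowns.

\begin{corollary}[Random Networks and Sparse Images]\label{cor:random}
\leavevmode
\begin{enumerate}[(a)]
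\item Consider a network $x\mapsto A\phi(Wx+b)$ from $n$ to $m\ge2n+1$ channels. Here $W$ and $A$ are convolutions of radii $R$ and $r\ge R$, and $\phi:\R\to\R$ is analytic and not a polynomial, for example $\tanh$. Take $K,q$ from Theorem~\ref{thm:generic} with $\theta=2n$ and $s=0$. If there are at least $2K(q+1)+1$ hidden channels and the weights have a joint density, the network is almost surely injective on all images.
\item Let $m>2\rho>0$ and take $\theta=2\rho$ in Theorem~\ref{thm:generic}. For almost every $A$, the map $G_A$ is injective on the set of images with at most $\rho|B_s|$ nonzero entries in every translate of $B_s$. The number of input channels is arbitrary.
\end{enumerate}
\end{corollary}

\section{Universality of Deep Injective Convolutional Networks}

Theorem~\ref{thm:generic} does not apply to ReLU features, because a piecewise affine map is never $3$-regular. Nor does it give a Lipschitz inverse. Our main result removes both restrictions.

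\begin{theorem}[Universal Approximation with Injective Convolutional Networks]\label{thm:main}
Let $d,n\ge1$.
\begin{enumerate}[(i)]
\item Let $m\ge2n+1$, let $F:Q\to(\R^m)^{\Z^d}$ be continuous and equivariant, and let $\varepsilon>0$. There is a convolutional flow $N$, all of whose layers have radius one, such that
\[
\norm{N(x)-F(x)}\le\varepsilon\qquad\text{for all }x\in Q .
\]
In particular, $N$ is injective on all of $(\R^n)^{\Z^d}$, has a convolutional ReLU network as an exact left inverse, and satisfies \eqref{eq:bilip}.
\item If $m\ge2n+2$, one may instead take $N$ to be $\iota$ followed by
\[
1+\Big\lceil\frac{n}{m-2n-1}\Big\rceil
\]
additive couplings, whose radii and widths depend on $F$ and $\varepsilon$.
\item If $m\le2n$, there is a continuous map $F$, acting pixel by pixel, such that no continuous equivariant map within $1/2$ of $F$ on $Q$ is injective.
\end{enumerate}
\end{theorem}

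The target $F$ is not assumed to be injective. For example, every convolutional network from grayscale to three-channel color images is uniformly close on $Q$ to one that loses no information at any image size. By (ii), two couplings suffice when $m\ge3n+1$.

The proof of (i) has three steps. First, we add to a polynomial approximation of $F$ a small, rapidly turning circle for each input channel, and then a random convolution as in \eqref{eq:GA}. The circles separate nearby pixel values and Theorem~\ref{thm:generic} separates distant ones. The result is a smooth local map $G$ whose inverse is Lipschitz for $\norm{\cdot}_*$. Second, we join $\iota$ to $G$ by a path of such maps. The Lipschitz bound lets us extend the velocity of this path to an equivariant vector field on all bounded $m$-channel images. Third, we follow the field with elementary layers. An elementary layer cannot read its own channel at neighboring pixels, so this information is passed through a second channel by a commutator.

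The first step also gives a result for shallow networks, with injectivity on $Q$ only.

\begin{corollary}[One Hidden Layer]\label{cor:shallow}
Under the hypotheses of Theorem~\ref{thm:main}(i), there are $c>0$ and a convolutional ReLU network $N$ with one hidden layer such that $\norm{N(x)-F(x)}\le\varepsilon$ and $\norm{N(x)-N(y)}\ge c\norm{x-y}$ for all $x,y\in Q$.
\end{corollary}

\section{Conclusion}

Weight sharing makes injectivity undecidable and defeats linear random projection, yet it leaves the threshold for universality at $2n+1$, now counted in channels. From this threshold on, exact and stable invertibility at every resolution places no restriction on what a convolutional network can approximate.

The depth in Theorem~\ref{thm:main}(i) and the constant in \eqref{eq:bilip} depend on $F$ and $\varepsilon$, and our proof gives no explicit bounds on them. We do not know whether a bounded number of couplings suffices at $m=2n+1$, or whether Corollary~\ref{cor:random}(b) can be achieved with a finite ReLU encoder and decoder for every $d$.

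\appendix

\section{Proofs from Section~\ref{sec:layer}}

\subsection{Proof of Theorem~\ref{thm:undec}}

It is undecidable whether a finite nonempty set $\mathcal T$ of Wang tiles admits a tiling of $\Z^2$ \cite{Berger}, and whether it admits a tiling that is periodic in both directions \cite{GK}.

Say that two placements $(j,t),(j',t')\in\Z^2\times\mathcal T$ \emph{conflict} if $j=j'$ and $t\neq t'$, or if $j,j'$ are adjacent and the tiles disagree on their common edge. The input has channels $a^t,u^t$ for $t\in\mathcal T$. Write $s_j=\sum_tu_j^t$. At pixel $j$ the layer outputs the ReLU of each of
\[
\pm a_j^t,\qquad \pm(s_{j+e_1}-s_j),\qquad \pm(s_{j+e_2}-s_j),\qquad a_{j'}^{t'}-a_j^t\pm u_j^t ,
\]
for all $t$ and all $(j',t')$ in conflict with $(j,t)$. The kernels have the required form.

Suppose that two distinct inputs have the same output. They share the channels $a$. The difference $\delta\ne0$ of their channels $u$ satisfies $\sum_t\delta_j^t=c_0$ for a constant $c_0$ independent of $j$.

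Call $(j,t)$ \emph{hidden} if $a_j^t>a_{j'}^{t'}$ for every conflicting $(j',t')$. For $c\ge0$ the function $u\mapsto\relu(c+u)-\relu(c-u)$ is strictly increasing, so $\delta_j^t=0$ unless $(j,t)$ is hidden. Two hidden placements never conflict, and in particular each pixel has at most one. As $\delta\neq0$, it follows that $c_0\ne0$. Hence every pixel has a hidden placement, and these placements form a tiling. It has every period that $a$ has.

Conversely, let $a$ be the indicator of the placements in a tiling. The inputs $(a,0)$ and $(a,a)$ have the same output. Indeed, $s$ is constant for both, and the inputs differ only at placements in the tiling, where the neurons of the last kind give $\relu(-1)=\relu(-1\pm1)=0$.

So collisions exist exactly when tilings do, and periodic collisions exist exactly when periodic tilings do. \qed

\subsection{Proof of Lemma~\ref{lem:inverse}}

Let $s_j(z)$ be the argument of the ReLU in \eqref{eq:layer}. Only channel $\alpha$ changes, and $s_j$ reads it only at $j$. Therefore
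\[
s_j(Ez)=s_j(z)+cw_0^\alpha\relu s_j(z),\qquad \relu s_j(Ez)=(1+cw_0^\alpha)\relu s_j(z).
\]
Hence the layer with $c'=-c/(1+cw_0^\alpha)$ undoes $E$. It is elementary because $1+c'w_0^\alpha=(1+cw_0^\alpha)^{-1}$, and $E$ undoes it because $c''=c$. The Lipschitz bound is Young's inequality. Neither argument is affected by the padding. \qed

\subsection{Proof of Proposition~\ref{prop:fail}}

Let $\rho(j)\in\{0,\dots,D-1\}$ be the residue of the first coordinate of $j$ modulo $D$. For $v\in[-1,1]^{D-1}$ define images with $1$ and $D-1$ channels by
\[
x(v)_j=\begin{cases}3,&\rho(j)=0,\\ v_{\rho(j)},&\rho(j)\neq0,\end{cases}
\qquad y(v)_j=v+3\rho(j)e_1 .
\]
As $v$ and $j$ vary, the vectors $(x(v)_{j+ke_1})_{0\le k<D}$ fill $D$ disjoint cubes, and on each cube $y(v)_j$ is an affine function of this vector. Likewise the vectors $y(v)_j$ fill $D$ disjoint cubes, and on each $x(v)_j$ is an affine function of $y(v)_j$.

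Scalar affine functions $\ell_i$ on disjoint compact cubes $C_i$ have the common extension $\max_i\big(\ell_i-\lambda\operatorname{dist}(\cdot,C_i)\big)$ for large $\lambda$. With the maximum norm this is continuous and piecewise affine with finitely many pieces, hence a ReLU network \cite{Arora}. We get convolutional ReLU networks $g,h$ with $g(x(v))=y(v)$ and $h(y(v))=x(v)$.

Put $N(x)=(x-h(g(x)),\,g(x))$. It has the left inverse $(u,y)\mapsto u+h(y)$, and $N(x(v))-N(x(0))$ is the constant image $(0,v)$. A convolution with fewer than $D-1$ output channels acts on these constant images by a matrix with a nontrivial kernel. So it identifies $N(x(v))$ with $N(x(0))$ for some $v\ne0$. \qed

\subsection{Proof of Theorem~\ref{thm:generic}}

By equivariance we may take $j=0$. Suppose that $x,y$ have load at most $\theta$ at scale $s$, that $x_0\ne y_0$, and that $G_A(x)=G_A(y)$ on $B_T$. We show that $A$ lies in a null set that does not depend on $x,y$.

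\paragraph{Step 1: a window with more equations than unknowns.}
Let $\Delta=\{i:P_ix\ne P_iy\}$, which contains $0$, and let $S_t=(\Delta+B_r)\cap B_t$. If $\theta|S_{t+2r}|\ge m|S_t|$ held for all $t=0,2r,\dots,2r(L-1)$, then $|S_T|\ge(m/\theta)^L>|B_T|$, which is impossible. Fix one of these values of $t$ with $\theta|S_{t+2r}|<m|S_t|$, and put
\[
S=S_t,\qquad I=\Delta\cap(S+B_r),\qquad U=I+B_R .
\]
Then $S,I\subset B_T$ and $U+B_s\subset I+B_r\subset S_{t+2r}$. Every $i\in U$ lies in exactly $|B_s|$ of the windows $j+B_s$ with $j\in U+B_s$. Summing the load condition over these windows gives
\begin{equation}\label{eq:count}
\sum_{i\in U}\kappa_i\le\theta|U+B_s|<m|S| .
\end{equation}

\paragraph{Step 2: multiplicities.}
Let $\mathcal P=\{P_ix,P_iy:i\in I\}$, so that $|\mathcal P|\le K$. For $p\in\mathcal P$ and for real $a\ne0$ define
\[
\nu(p)=\big|\{i\in I:p\in\{P_ix,P_iy\}\}\big|,\qquad
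\mu(a)=\big|\{i\in U:a\text{ is an entry of }x_i\text{ or }y_i\}\big| .
\]
Then $\sum_a\mu(a)=\sum_{i\in U}\kappa_i$. If $a$ occurs in $p$ at offset $k\in B_R$, each $i$ counted by $\nu(p)$ gives a pixel $i+k$ counted by $\mu(a)$. Hence
\begin{equation}\label{eq:mult}
\mu(a)\ge\nu(p)\qquad\text{for every nonzero entry $a$ of $p$.}
\end{equation}

For $j\in S$, call $(p,k)\in\mathcal P\times B_r$ a \emph{term} of $j$ if $j+k\in\Delta$ and $p\in\{P_{j+k}x,P_{j+k}y\}$. In that case $j+k\in I$. Every $j\in S$ has a term, and a given $(p,k)$ is a term of at most $\nu(p)$ pixels $j$. The contributions of pixels outside $\Delta$ cancel in $G_A(x)_j-G_A(y)_j$. So the equation at $j$ reads
\begin{equation}\label{eq:eqn}
\sum_{(p,k)\in\mathcal P\times B_r}\epsilon_j(p,k)\big(A_k\Phi(p)+\mathbf 1_{k=0}\,f(p)\big)=0 ,
\end{equation}
where $\epsilon_j(p,k)=\pm1$ on the terms of $j$ and is zero elsewhere.

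\paragraph{Step 3: an overdetermined independent subsystem.}
Order $\mathcal P\times B_r$ linearly so that $\nu(p)$ is nonincreasing. Call the last term of $j$ its \emph{pivot}, and let $\Pi$ be the set of pivots. By Step 2, $|S|\le\sum_{(p,k)\in\Pi}\nu(p)$. With \eqref{eq:count} this gives
\[
\sum_{h\ge1}\big|\{a\ne0:\mu(a)\ge h\}\big|=\sum_a\mu(a)<m\sum_{(p,k)\in\Pi}\nu(p)=m\sum_{h\ge1}\big|\{(p,k)\in\Pi:\nu(p)\ge h\}\big| .
\]
Thus for some $h\ge1$ the set $V=\{a\ne0:\mu(a)\ge h\}$ and the number $e$ of pivots with $\nu(p)\ge h$ satisfy
\[
v:=|V|<me .
\]
For each of these $e$ pivots choose one pixel $j$ that has it. The $e$ vectors $\epsilon_j$ have their last nonzero entries in different places, so they are linearly independent. Every term $(p,k)$ of a chosen pixel has $\nu(p)\ge h$. By \eqref{eq:mult}, all entries of such a patch $p$ lie in $V\cup\{0\}$.

\paragraph{Step 4: the null set.}
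Record the following finite data: the numbers $v<me$; for each patch in the chosen equations, which element of $V\cup\{0\}$ stands in each position, by its index in an enumeration; and the signs in these equations. There are countably many possible records. We fix one and show that the kernels $A$ giving rise to it form a null set.

The record expresses at most $K$ patches as linear functions of a vector $a\in\R^v$. Let $\Omega\subset\R^v$ be the open set where these patches are distinct. The chosen equations \eqref{eq:eqn} take the form
\[
\mathcal M(a)A=b(a)\in\R^{me}\qquad\text{for some }a\in\Omega,
\]
with $\mathcal M$ and $b$ locally Lipschitz. For $a\in\Omega$, regularity of $\Phi$ allows the vectors $A_k\Phi(p)$ to be prescribed independently for all recorded $p$ and all $k$. As the $\epsilon_j$ are linearly independent, $\mathcal M(a)$ is surjective.

Hence $\Omega$ is covered by finitely many open sets, on each of which some $me$ columns of $\mathcal M(a)$ form an invertible matrix $\mathcal M'(a)$. Splitting $A=(A',A'')$ accordingly, we get
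\[
A'=\mathcal M'(a)^{-1}\big(b(a)-\mathcal M''(a)A''\big).
\]
So $A$ is a locally Lipschitz function of $(a,A'')$, which has $me-v\ge1$ fewer coordinates than $A$. The image of such a function is a null set. \qed

\subsection{Proof of Corollary~\ref{cor:random}}

For (a) we use the following theorem of \cite{Amir}. If $\phi$ is analytic and not a polynomial, and $H\ge2K(q+1)+1$, then for almost every $(W,b)\in\R^{H\times q}\times\R^H$ the map $\mu\mapsto\int\phi(Wp+b)\,d\mu(p)$ is injective on signed measures with at most $K$ atoms. For such $(W,b)$ the map $\Phi(p)=\phi(Wp+b)$ is $K$-regular. Now apply Theorem~\ref{thm:generic} with $f=0$, and Fubini's theorem. The set of weights for which the conclusion of Theorem~\ref{thm:generic} fails is measurable, being a projection of a $\sigma$-compact set in finitely many variables.

For (b), any two of the images in question have load at most $2\rho$ at scale $s$. \qed

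\section{Proof of Theorem~\ref{thm:main}}

A local map of radius $R$ whose rule is $\ell$-Lipschitz on the patches of $Q$ is $2^R\ell$-Lipschitz on $Q$ for $\norm{\cdot}_*$. We use this without comment.

\subsection{A Stable Smooth Embedding}

\begin{lemma}\label{lem:smooth}
Let $m\ge2n+1$, let $F$ be continuous and equivariant on $Q$, and let $\delta>0$. There are $c>0$ and a local map $G$ with a smooth rule such that, for $x,y\in Q$, $t\in[0,1]$ and bounded $u$,
\begin{gather}
\norm{G(x)-F(x)}\le3\delta,\nonumber\\
\norm{G(x)-G(y)}_*\ge c\norm{x-y}_*,\label{eq:lower}\\
\norm{(1-t)\iota u+t\,DG(0)u}_*\ge\norm{u}_* .\label{eq:linpath}
\end{gather}
\end{lemma}

\begin{proof}
Choose a local map $F_0$ of radius $R$, with a polynomial rule, within $\delta$ of $F$. Take $\theta=2n$, $s=0$ and $r=R$ in Theorem~\ref{thm:generic}, and let $\Phi$ list the monomials of degree less than $K$. Put
\[
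H_A(x)_j=F_0(x)_j+\sum_{k\in B_R}A_k\Phi(P_{j+k}x).
\]
There are a neighborhood $\mathcal A$ of $A=0$ and a constant $\lambda\ge1$ such that, for all $A\in\mathcal A$, the map $H_A$ is within $\delta$ of $F_0$ on $Q$ and is $\lambda$-Lipschitz there for $\norm{\cdot}_*$. Let $\omega=4\lambda/\delta$ and define $\gamma:\R^n\to\R^m$ by
\[
\gamma(a)=\delta\,(\sin\omega a^1,\dots,\sin\omega a^n,\ \cos\omega a^1,\dots,\cos\omega a^n,\ 0,\dots,0).
\]
Apply Theorem~\ref{thm:generic} with $f(P_jx)=F_0(x)_j+\gamma(x_j)$, and fix $A\in\mathcal A$ outside the null set. Then $G(x)_j=H_A(x)_j+\gamma(x_j)$ is within $3\delta$ of $F$.

To prove \eqref{eq:lower}, fix $x,y\in Q$ and a pixel $j$. Suppose first that $|x_j-y_j|\le1/\omega$. Then
\[
|\gamma(x_j)-\gamma(y_j)|\ge\sqrt2\,\delta\sin\frac{\omega|x_j-y_j|}{2}\ge\frac{\delta\omega}{2}|x_j-y_j|=2\lambda|x_j-y_j| ,
\]
and therefore
\[
2^{-|j|}|x_j-y_j|\le\frac1{2\lambda}\norm{G(x)-G(y)}_*+\frac12\norm{x-y}_* .
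\]
Suppose next that $|x_j-y_j|\ge1/\omega$. By Theorem~\ref{thm:generic}, the continuous function $\max_{i\in B_T}|G(x')_i-G(y')_i|$ is positive on the compact set of pairs $x',y'\in Q$ with $|x'_0-y'_0|\ge1/\omega$. Let $c_1>0$ be a lower bound for it there. By equivariance, some $i\in j+B_T$ has $|G(x)_i-G(y)_i|\ge c_1\ge c_1|x_j-y_j|/(2M)$. Hence
\[
2^{-|j|}|x_j-y_j|\le\frac{2^{T+1}M}{c_1}\norm{G(x)-G(y)}_* .
\]
Taking the supremum over $j$ and absorbing $\frac12\norm{x-y}_*$ gives \eqref{eq:lower}.

Finally, $DG(0)=4\lambda\iota+DH_A(0)$ and $\norm{DH_A(0)u}_*\le\lambda\norm{u}_*$. So the left side of \eqref{eq:linpath} is at least $(1-t+3\lambda t)\norm{u}_*\ge\norm{u}_*$.
\end{proof}

\subsection{Flows of Equivariant Vector Fields}

Let $\mathcal X$ be the Banach space of bounded $m$-channel images with the norm $\norm{\cdot}$. A Lipschitz field $v:\mathcal X\to\mathcal X$ has a flow $e^{tv}$, defined for all real $t$.

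Let $\mathcal C$ be the set of Lipschitz maps $\mathcal X\to\mathcal X$ that can be approximated uniformly on every bounded set by compositions of elementary layers of radius one. This set is closed under composition. It contains every Lipschitz map that can be approximated in the same sense by members of $\mathcal C$. Let $\mathcal V$ be the set of Lipschitz fields $v$ such that $e^{tv}\in\mathcal C$ for all real $t$.

Write $\mathcal S$ for the algebra of real functions of finitely many entries of $z$ that are smooth and bounded, with bounded derivatives of every order. Let $\mathcal S_0\subset\mathcal S$ consist of the functions of $z_0$ alone. For $a\in\mathcal S$ put $a_j=a\circ\sigma_j$, and let $ae_\alpha$ denote the field $z\mapsto(a_j(z)e_\alpha)_j$. The following closure properties are standard.

\begin{lemma}\label{lem:closure}
\leavevmode
\begin{enumerate}[(a)]
\item $\mathcal V$ is a vector space.
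\item A Lipschitz field that can be approximated uniformly on every bounded set by members of $\mathcal V$ belongs to $\mathcal V$.
\item If $X=ae_\alpha$ and $Y=be_\beta$ belong to $\mathcal V$, with $a,b\in\mathcal S$, then so does $[X,Y]=DY\,X-DX\,Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v$ be $\ell$-Lipschitz. Suppose that maps $\Psi_h\in\mathcal C$ satisfy $\Psi_h(z)=z+hv(z)+o(h)$ as $h\downarrow0$, uniformly on bounded sets. The errors $d_k=\norm{\Psi_h^k(z)-e^{khv}(z)}$ obey $d_{k+1}\le e^{\ell h}d_k+o(h)$ as long as $d_k\le1$ and $kh\le t$. So $\Psi_{t/k}^k\to e^{tv}$ uniformly on bounded sets, and $e^{tv}\in\mathcal C$ for $t\ge0$.

For (a), closure under scalars is immediate, and for a sum we use $\Psi_h=e^{hv}e^{hv'}$. For (c), the fields have bounded derivatives of all orders on $\mathcal X$, and Taylor's formula gives
\[
e^{-\tau Y}e^{-\tau X}e^{\tau Y}e^{\tau X}(z)=z+\tau^2[X,Y](z)+O(\tau^3).
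\]
We take $\tau=\sqrt h$. Negative times follow by changing the signs of $v,v'$, or by exchanging $X$ and $Y$.

For (b), let $z$ range over a bounded set and fix $t$. The trajectories of $v$ up to time $t$ stay in a ball. Choose $v'\in\mathcal V$ within $\delta$ of $v$ on the ball whose radius is larger by one. For small $\delta$, Gronwall's inequality gives $\norm{e^{tv'}(z)-e^{tv}(z)}\le\delta|t|e^{\ell|t|}$, which involves only the Lipschitz constant of $v$.
\end{proof}

\begin{lemma}\label{lem:fields}
Let $m\ge2$, and let $v$ be an equivariant field such that $z\mapsto v(z)_0$ is Lipschitz for $\norm{\cdot}_*$. Then $v\in\mathcal V$.
\end{lemma}

\begin{proof}
Let $s_j(z)$ be the argument of the ReLU in \eqref{eq:layer}, with $R=1$. Along the flow of the field $(\relu s_j(z)\,e_\alpha)_j$ we have $\dot s_j=w_0^\alpha\relu s_j$. So the flow at time $t$ is exactly the layer \eqref{eq:layer} with $c=\int_0^t\exp(\tau w_0^\alpha)\,d\tau$, for which $1+cw_0^\alpha=\exp(tw_0^\alpha)>0$. This field therefore lies in $\mathcal V$. Density of networks with one hidden layer and Lemma~\ref{lem:closure}(a,b) now give
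\begin{equation}\label{eq:base}
ae_\alpha\in\mathcal V\quad\text{if $a\in\mathcal S$ depends only on $z_0$ and on the entries $z_k^\beta$ with $k\in B_1$, $\beta\ne\alpha$.}
\end{equation}

Let
\[
\mathcal G=\{a\in\mathcal S:\ ah\,e_\alpha\in\mathcal V\text{ for all }h\in\mathcal S_0\text{ and all }\alpha\}.
\]
This is a vector space, and it contains $\mathcal S_0$ by \eqref{eq:base}. Let $b\in\mathcal G$. We claim that $ab_k\in\mathcal G$ in each of two cases: when $k=0$ and $a\in\mathcal G$, and when $k\in B_1$ and $a=1$.

Fix $h\in\mathcal S_0$ and $\alpha$, and choose $\beta\ne\alpha$. For trigonometric functions $\xi,\eta$ of one variable, consider the fields
\[
X_j=\xi(z_{j+k}^\beta)\,(ah)_j\,e_\alpha,\qquad Y_j=\eta(z_j^\beta)\,b_j\,e_\beta .
\]
We have $Y\in\mathcal V$ since $b\in\mathcal G$. We have $X\in\mathcal V$ since $a\in\mathcal G$ in the first case, and by \eqref{eq:base} in the second.

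The field $X$ does not move channel $\beta$, so $\eta$ is not differentiated in $DY\,X$. Thus every term of $[X,Y]$ carries undifferentiated factors $\xi$ and $\eta$, except the term of $DX\,Y$ in which $\xi$ is differentiated:
\[
[X,Y]_j=-(\xi'\eta)(z_{j+k}^\beta)\,(ah)_j\,b_{j+k}\,e_\alpha+O\big(\sup|\xi|\,\sup|\eta|\big).
\]
The implied constant depends only on $a,b,h$. Add the two brackets obtained from
\[
(\xi,\eta)=\big(\omega^{-1}\sin\omega u,\ \cos\omega u\big)\qquad\text{and}\qquad(\xi,\eta)=\big(-\omega^{-1}\cos\omega u,\ \sin\omega u\big).
\]
Their sum lies in $\mathcal V$ and equals $-ahb_k\,e_\alpha+O(1/\omega)$. Letting $\omega\to\infty$ and using Lemma~\ref{lem:closure}(b) proves the claim.

Hence $\mathcal G$ is a shift-invariant algebra that contains $\mathcal S_0$. It contains the constants and separates images. Every closed ball of $\mathcal X$ about the origin is compact in the product topology, and $z\mapsto v(z)_0$ is continuous on it. By the Stone--Weierstrass theorem, the coordinates of this function are uniform limits on the ball of members of $\mathcal G$. By equivariance, $v$ is a uniform limit on the ball of members of $\mathcal V$. It is also Lipschitz on $\mathcal X$, because $\norm{\cdot}_*\le\norm{\cdot}$. Lemma~\ref{lem:closure}(b) finishes the proof.
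\end{proof}

\subsection{Following a Path of Embeddings}

\begin{lemma}\label{lem:path}
Let $m\ge2$. Let $G_t$, $0\le t\le1$, be local maps from $n$ to $m$ channels with a common radius, whose rules are jointly smooth in $t$ and the patch. Suppose that $\norm{G_t(x)-G_t(y)}_*\ge c\norm{x-y}_*$ on $Q$, with $c>0$ independent of $t$. Then for every $\delta>0$ there is $\Psi\in\mathcal C$ with $\norm{\Psi(G_0(x))-G_1(x)}\le\delta$ on $Q$.
\end{lemma}

\begin{proof}
By smoothness and the lower bound, there is a constant $\ell$ such that
\[
|\partial_tG_t(x)_0-\partial_tG_t(y)_0|\le\ell\,\norm{G_t(x)-G_t(y)}_*\qquad(x,y\in Q,\ 0\le t\le1).
\]
Use McShane's extension formula to define
\[
v_t(z)_0^\alpha=\inf_{x\in Q}\big[\partial_tG_t(x)_0^\alpha+\ell\,\norm{z-G_t(x)}_*\big],\qquad v_t(z)_j=v_t(\sigma_jz)_0 .
\]
The function $z\mapsto v_t(z)_0$ is $\ell$-Lipschitz for $\norm{\cdot}_*$, so $v_t\in\mathcal V$ by Lemma~\ref{lem:fields}. Also $v_t(G_t(x))=\partial_tG_t(x)$ for $x\in Q$. This holds at pixel $0$ by the choice of $\ell$, and at the other pixels by equivariance.

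The first two $t$-derivatives of $G_t$ are bounded on $Q$. Hence, uniformly in $t$ and $x\in Q$,
\[
e^{hv_t}(G_t(x))=G_t(x)+h\,\partial_tG_t(x)+O(h^2)=G_{t+h}(x)+O(h^2).
\]
Each $e^{hv_t}$ is $e^{\ell h}$-Lipschitz on $\mathcal X$. For $h=1/k$, the map $\Psi=e^{hv_{1-h}}\circ\dots\circ e^{hv_h}\circ e^{hv_0}$ lies in $\mathcal C$ and sends $G_0(x)$ to $G_1(x)+O(h)$.
\end{proof}

\subsection{Proof of Part (i)}

Take $G$ from Lemma~\ref{lem:smooth} with $\delta=\varepsilon/6$. The path
\[
G_t(x)=tG(0)+\int_0^1DG(\tau tx)\,x\,d\tau
\]
joins $DG(0)$ to $G$ and has jointly smooth rules. For $t>0$ we have $G_t(x)-G_t(y)=(G(tx)-G(ty))/t$, and $tQ\subset Q$. So \eqref{eq:lower} holds for $G_t$ with the same constant, and by continuity also at $t=0$. Lemma~\ref{lem:path} gives $\Psi_2\in\mathcal C$ such that $\Psi_2\circ DG(0)$ is within $\delta$ of $G$ on $Q$.

By \eqref{eq:linpath}, Lemma~\ref{lem:path} also applies to the segment from $\iota$ to $DG(0)$. Since $\Psi_2$ is Lipschitz, we can choose $\Psi_1\in\mathcal C$ such that $\Psi_2\circ\Psi_1\circ\iota$ is within $2\delta$ of $G$ on $Q$. Finally, approximate $\Psi_2\circ\Psi_1$ within $\delta$ on the bounded set $\iota(Q)$ by a composition of elementary layers of radius one. The resulting convolutional flow is within $6\delta=\varepsilon$ of $F$. \qed

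\subsection{Proof of Part (ii)}

Let $b=m-2n-1\ge1$ and $l=\lceil n/b\rceil$. For $0\le i\le l$ put $k_i=\min(ib,n)$. Define the sets of channels
\[
J_0=\{n+1,\dots,m\},\qquad J_i=\{k_{i-1}+1,\dots,k_i\},\qquad C_i=\{1,\dots,k_{i-1}\}\cup J_0\qquad(1\le i\le l).
\]
Two images that agree in channels $k_i+1,\dots,n$ have load at most $n+k_i$ at scale $0$, and
\[
|C_i|=k_{i-1}+n+b+1>n+k_i .
\]
Approximate $F$ by a local map with a polynomial rule $f$. For each $i\ge1$, apply Theorem~\ref{thm:generic} to the output channels in $C_i$, with $\theta=n+k_i$. Use the same $r$ and the same monomial features, of high enough degree, for all $i$. A small kernel outside the $l$ null sets gives a map $G$ within $\varepsilon/2$ of $F$ such that, for every $i\geq1$, the image $x$ is determined by its channels $k_i+1,\dots,n$ together with the channels $C_i$ of $G(x)$.

Put $Z_{-1}=\iota$. For $0\le i\le l$, let $Z_i(x)$ agree with $x$ in channels $k_i+1,\dots,n$ and with $G(x)$ in all the others. Then $Z_l=G$, and $Z_i$ differs from $Z_{i-1}$ only in the channels $J_i$.

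The channels of $Z_{i-1}(x)$ outside $J_i$ determine $x$. Since $Q$ is compact, $(Z_i(x)-Z_{i-1}(x))_0$ is a continuous function of these channels, defined on a compact set. Approximate it by a polynomial in finitely many entries, and then by a ReLU network with one hidden layer. By equivariance, for any $\delta_i>0$ we get an additive coupling $\Psi_i$ with $\norm{\Psi_i(Z_{i-1}(x))-Z_i(x)}\le\delta_i$ on $Q$.

Choose the couplings in the order $i=l,\dots,0$. Take $\delta_i$ so that its product with the Lipschitz constant of $\Psi_l\circ\dots\circ\Psi_{i+1}$ is at most $\varepsilon/(2l+2)$. Then $\Psi_l\circ\dots\circ\Psi_0\circ\iota$ is within $\varepsilon/2$ of $G$. \qed

\subsection{Proof of Part (iii)}

This is the classical obstruction, applied to constant images. After rescaling the input we may assume $M=3$. Let $\pi:\R^n\times\R^n\to\R^m$ keep the first $m$ coordinates. Choose a continuous $f:[-3,3]^n\to\R^m$ with
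\[
f(2e_1+a)=\pi(a,0),\qquad f(-2e_1+b)=-\pi(0,b)\qquad(a,b\in[-1,1]^n),
\]
and put $F(x)_j=f(x_j)$. A continuous equivariant map within $1/2$ of $F$ sends constant images to constant images, through a continuous function $g$ with $|g-f|\le1/2$.

For $u\in[-1,1]^m$ write $(u,0)=(a,b)\in\R^{2n}$, and set $h(u)=g(2e_1+a)-g(-2e_1+b)$. Then $|u-h(u)|\le1$. By Brouwer's theorem, $u\mapsto u-h(u)$ has a fixed point in $[-1,1]^m$. It is a zero of $h$, so two distinct constant images collide. \qed

\subsection{Proof of Corollary~\ref{cor:shallow}}

Take $G$ from Lemma~\ref{lem:smooth} with $\delta=\varepsilon/4$. Polynomials are linear combinations of powers of affine functions, so each coordinate of the rule of $G$ is a finite sum of functions $p\mapsto g(\langle w,p\rangle)$ with $g$ smooth. Replace each $g$ by its piecewise linear interpolant on a fine grid of the relevant interval. This gives a convolutional ReLU network $N$ with one hidden layer.

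As the grid is refined, the rule of $N-G$ and its Lipschitz constant both tend to zero on the patches of $Q$. So $N$ is eventually within $\varepsilon$ of $F$ and satisfies \eqref{eq:lower} with $c/2$ in place of $c$. Applying that inequality to $\sigma_jx$ and $\sigma_jy$ gives $\frac c2|x_j-y_j|\le\norm{N(x)-N(y)}$ for every $j$. \qed

\end{document}
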